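\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Property}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{Pr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\T}{^{\rm T}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bk}{{\bf k}}
\newcommand{\br}{{\bf r}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bQ}{{\bf Q}}

\begin{document}
\title{Optimal Partition Size and Exact Speed-Up of Block-Sparse LMS,\\ and a Window-Gated Filter That Beats Every Partition Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Gu introduced block-sparse LMS (BS-LMS) and argued, by an approximate analysis, that it converges faster than $l_0$-LMS on Markov-Gaussian systems. They left open a formula for the best partition size, and they did not determine the size of the gain. We obtain both for a fixed attraction range. We first find the asymptotically exact minimum mean square deviation, for a tapped delay line with small step-size and for long filters with independent regressors. For long clusters the optimal partition size is then asymptotic to $\big[(1-p_2)/2+\sqrt{(1-p_1)/(2\Phi)}\big]^{-1/2}$, where $p_1,p_2$ are the model parameters and $\Phi$ is an explicit constant. For sparsity $S$ and mean cluster length $B$, BS-LMS learns faster than $l_0$-LMS by a factor of order $\min(\sqrt B,1/\sqrt S)$, and we give the constants. For very sparse systems, grouping starts to help at a sharp value of $B$ between $3/2$ and $3$. Finally, a window-gated attractor of the same cost raises the factor to order $\min(B,1/\sqrt S)$, which is optimal over all group and window sizes.
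\end{abstract}

\section{Introduction}

Many long impulse responses, such as echo paths, vanish outside a few clusters whose positions are unknown. The $l_0$-LMS algorithm \cite{Gu} pulls each small tap-weight toward zero and ignores the clustering. BS-LMS \cite{JG} cuts the filter into groups of $P$ taps and pulls each small group toward zero. Because the clusters are not aligned with the groups, the choice of $P$ matters.

Jiang and Gu \cite{JG} studied this choice under a Markov-Gaussian (M-G) model, in which a zero coefficient is followed by a zero with probability $p_1$ and a nonzero one by a nonzero one with probability $p_2$. Their Theorem 1 approximates the average minimum steady-state mean square deviation (AMS-MSD), and the optimal size $P_{\rm opt}$ is left to a numerical search. Their Corollary 2 states that BS-LMS converges faster than $l_0$-LMS at equal steady-state MSD if
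\begin{equation}\label{eq:old}
\frac{1-p_1}{(1-p_2)^2}\ge\frac1{3(1-{\rm e}^{-1})}.
\end{equation}
Their experiments suggest that \eqref{eq:old} is unnecessary. The derivation treats the tap-weights as Gaussian and makes several other approximations without error bounds.

We replace these statements by limit theorems that assume nothing about the tap-weights. The AMS-MSD and the learning time are both governed by one number $F^*$. Its value is $1$ for LMS, and it equals the sparsity $S$ for an oracle LMS that knows the support. Table \ref{tab} lists its value for $l_0$-LMS, for BS-LMS, and for the window-gated LMS (WG-LMS) proposed below. We also obtain $P_{\rm opt}$ asymptotically in closed form, and a sharp threshold that replaces \eqref{eq:old} for very sparse systems. As in \cite{JG}, all filters are compared at the same fixed attraction range $1/\alpha$.

\begin{table}[h]
\centering
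\caption{Asymptotics for sparsity $S\to0$ and mean cluster length $B\to\infty$. The constants $f_1,\Phi,\Psi$ are defined in \eqref{eq:f}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Algorithm & $F^*$ & Order of speed-up over $l_0$-LMS\\
\midrule
$l_0$-LMS & $\sqrt{8f_1S}$ & $1$\\
BS-LMS with $P_{\rm opt}$ & $S+\sqrt{8\Phi S/B}$ & $\min(\sqrt B,1/\sqrt S)$\\
WG-LMS & $S+\sqrt{8\Psi S}/B$ & $\min(B,1/\sqrt S)$\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:alg} defines the filters. Sections \ref{sec:general} and \ref{sec:model} collect facts about the attractor and the M-G model. The main results are in Section \ref{sec:main}, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Sparse and Group-Sparse LMS}
The analysis in \cite{JG} extends that of $l_0$-LMS by Su et al.\ \cite{Su}, which assumes independent regressors and Gaussian tap-weights. Chen, Gu, and Hero \cite{Chen} introduced convex group penalties for LMS, and Jin et al.\ \cite{Jin} tune their parameters online for a given partition. Liu and Grant \cite{Liu} proposed block-sparse proportionate filters. Zhang et al.\ \cite{Zhang} studied a log-sum variant of BS-LMS under the M-G model. We are not aware of an earlier formula for $P_{\rm opt}$, or for the speed-up, under this model.

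\subsection{Small Step-Size Limits}
Diffusion approximation of the weight distribution is an old idea; see, e.g., \cite{Leen}. So is the analysis of LMS with finitely dependent regressors by blocks \cite{Macchi}. Rigorous limits of rescaled stationary laws are given in \cite{CMM} and, for nonsmooth recursions, in \cite{ZHCX,ZX}. The last two works require a contractive, hence continuous, mean update, whereas a zero attractor is discontinuous. We therefore prove the limit we need. For long filters we use the synchronous coupling familiar from propagation of chaos \cite{Sznitman}.

\subsection{Unknown Block Partitions}
In batch recovery, the partition can be optimized together with the signal \cite{Kuroda,Furuhashi}. Alternatively, each coefficient can be shrunk according to the energy of its neighborhood, as in the windowed group lasso and social sparsity \cite{Kowalski}. WG-LMS transfers the latter idea to the $l_0$-LMS attractor. Our contribution there is the performance analysis and the matching lower bound.

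\section{Block-Sparse LMS with a Window Gate}\label{sec:alg}

\subsection{Algorithm Description}
The unknown response is $\bs\in\mathbb R^L$, the observation is $d_n=\bx_n\T\bs+v_n$, and the error is $e_n=d_n-\bx_n\T\bw_n$. We write $|\cdot|$ for the Euclidean or operator norm, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\sgn({\bf u})={\bf u}/|{\bf u}|$ with $\sgn({\bf 0})={\bf 0}$.

Let $P$ divide $L$, and let $\bw_{[i]}$ be the $i$th group of $P$ consecutive taps. For an integer $R\ge0$, the window $J_i$ is this group extended by $R$ taps on each side and truncated to $\{1,\dots,L\}$. Define the gate and the attractor by
\[
\psi_i(\bw)=\big(1-\alpha|\bw_{J_i}|\big)_+,\qquad \Gamma(\bw)_{[i]}=\psi_i(\bw)\sgn(\bw_{[i]}).
\]
With step-size $\mu>0$ and intensity $\kappa\ge0$, the recursion is
\begin{equation}\label{eq:alg}
\bw_{n+1}=\bw_n+\mu e_n\bx_n-2\alpha\kappa\,\Gamma(\bw_n),\qquad\bw_0={\bf 0}.
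\end{equation}
Running sums give all window energies in $O(L)$ operations per iteration.

\subsection{Relationship with BS-LMS and $l_0$-LMS}
For $R=0$, \eqref{eq:alg} is BS-LMS. For $R=0$ and $P=1$, it is $l_0$-LMS. We call the case $P=1$, $R\ge1$ WG-LMS.

A group of BS-LMS that meets only the edge of a cluster has little energy, and so it is wrongly attracted. This can happen at every cluster. In WG-LMS, the window of an edge tap reaches into the cluster, so essentially only short clusters are biased.

\section{Performance of the Zero Attractor}\label{sec:general}

\subsection{Assumptions}
The input has unit variance. The general case follows on replacing $\mu$ by $\mu\sigma_x^2$ and $\sigma_v$ by $\sigma_v/\sigma_x$. The noise is i.i.d.\ $\mathcal N(0,\sigma_v^2)$ with $\sigma_v>0$. The input, noise, and response are independent. We consider two settings.
\begin{itemize}
\item[(I)] \emph{Tapped delay line.} Here $\bx_n=[x_n,\dots,x_{n-L+1}]\T$ with i.i.d.\ $x_n\sim\mathcal N(0,1)$. The length $L$ is fixed and $\mu\to0$.
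\item[(II)] \emph{Long filter.} The $\bx_n$ are i.i.d.\ $\mathcal N({\bf 0},\bI)$ and $L\to\infty$. The step-size $\mu=\mu(L)$ is arbitrary subject to $(L+2)\mu\le2-\epsilon_0$, with $\epsilon_0>0$ fixed.
\end{itemize}
Setting (I) makes no independence assumption on the regressors. Setting (II) covers the step-size range of \cite{JG} up to the margin $\epsilon_0$. In these limits $P,R,\alpha,\sigma_v$ and the parameters $p_1,p_2,\sigma_s$ of the response model are fixed.

\subsection{Steady-State Law of a Group}
The first lemma replaces the assumption of Gaussian tap-weights.

\begin{lem}\label{lem:limit}
On a fixed number of groups let $A(\bz)_{[i]}=t_i\sgn(\bz_{[i]})+\beta_i$, with $t_i\ge0$ and $\beta_i\in\mathbb R^P$. For each $\mu$ in a sequence tending to $0$, let $(\bz_n)_{n\ge n_0(\mu)}$ be random vectors with $\|\bz_n\|_4$ bounded uniformly in $n$ and $\mu$. Put
\[
\br_n=\bz_{n+1}-\bz_n+\mu(\bz_n+A(\bz_n)).
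\]
Suppose that for every choice of $m=m(\mu)\ge n_0$, the process $u\mapsto\sum_{m\le j<m+\lfloor u/\mu\rfloor}\br_j$ converges weakly on compact intervals to $\sqrt2W$, where $W$ is a standard Brownian motion. Then, whenever $\mu(n-n_0)\to\infty$, the law of $\bz_n$ converges to
\[
\pi({\rm d}\bz)\propto\exp\Big(-\frac{|\bz|^2}2-\sum_i\big(t_i|\bz_{[i]}|+\beta_i\T\bz_{[i]}\big)\Big){\rm d}\bz.
\]
\end{lem}

Let $V_P(t)$ be the mean of $|\bz|^2$ under the density proportional to $\exp(-|\bz|^2/2-t|\bz|)$ on $\mathbb R^P$.

\begin{lem}\label{lem:V}
The function $V_P$ is continuous and nonincreasing on $[0,\infty)$, and $y=V_P(t)/P$ satisfies
\begin{equation}\label{eq:ty}
(P+1-y)\frac{(1-y)^2}{y}\le t^2\le(P+1)\frac{(1-y)^2}{y}.
\end{equation}
For $\zeta\in(0,1]$, $\gamma>0$, and $g=(1+1/P)\gamma$, there is $\theta\in[0,1]$ with
\begin{equation}\label{eq:min}
\min_{t\ge0}\frac{\zeta V_P(t)+\gamma t^2}{P}=2\sqrt{g(\zeta+g)}-2g-\frac{\theta\gamma}P\ \in\ \big[2\sqrt{\zeta g}-5\gamma,\ 2\sqrt{\zeta g}\big].
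\end{equation}
\end{lem}

Both lemmas are proved in Appendix \ref{app:lemmas}.

\section{Properties of the Markov-Gaussian Model}\label{sec:model}

In the M-G model \cite{JG}, the support of $\bs$ is the two-state Markov chain described in the Introduction, with $p_1,p_2\in(0,1)$. The nonzero coefficients are i.i.d.\ $\mathcal N(0,\sigma_s^2)$. We take the chain to be stationary, as the calculations in \cite{JG} do. Put
\[
a=1-p_1,\qquad b=1-p_2,\qquad S=\frac a{a+b},\qquad B=\frac1b,\qquad\zeta_P=p_1^{P-1}.
\]
Note that $Sb=(1-S)a$, and that a group is zero with probability $(1-S)\zeta_P$. With $\chi_m$ the norm of a standard Gaussian vector in $\mathbb R^m$, define
\begin{equation}\label{eq:f}
f_m=\E(1-\alpha\sigma_s\chi_m)_+^2,\qquad\Phi=\sum_{m\ge1}f_m,\qquad\Psi=\sum_{m\ge1}mf_m.
\end{equation}
Thus $f_m$ is the mean squared gate of a window with $m$ nonzero coefficients.

\begin{prp}[Gate strength]\label{prp:f}
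The sequence $(f_m)$ is positive, strictly decreasing, and convex. Moreover $f_m\le q^m$, where $q=\Pb\{\alpha\sigma_s\chi_1\le1\}<1$.
\end{prp}

Let $M$ be the number of nonzero coefficients in a group. The bias of BS-LMS is measured by
\[
\gamma_P=\frac{\E[f_M;\,M\ge1]}{1-S}.
\]

\begin{prp}[Border bias]\label{prp:gamma}
Let
\begin{equation}\label{eq:c}
c_P=\sum_{m=1}^{P-1}f_mp_2^{m-1}\big(2+(P-m-1)b\big)+\frac{f_Pp_2^{P-1}}b.
\end{equation}
Then $\gamma_1=ac_1$ and $a\zeta_Pc_P\le\gamma_P\le ac_P+a^2P^2$. The sequence $(c_P)$ is convex.
\end{prp}

Both properties are proved in Appendix \ref{app:props}.

\section{Performance for Block-Sparse Systems}\label{sec:main}

From now on $\bs$ follows the M-G model. Let $D_n=\E|\bw_n-\bs|^2$, where the mean includes $\bs$, and put
\[
D_\infty=\limsup_{n\to\infty}D_n,\qquad D_\infty^{\min}=\inf_{\kappa\ge0}D_\infty.
\]
One value of $\kappa$ thus serves the whole ensemble. (In \cite{JG}, $\kappa$ is optimized for a given response, and ensemble means are then substituted in the result.) Define
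\[
\varphi_i(\bs,t)=\begin{cases}V_P(t\psi_i(\bs)),&\bs_{[i]}={\bf 0},\\ P+t^2\psi_i(\bs)^2,&\bs_{[i]}\ne{\bf 0},\end{cases}
\qquad F(t)=\frac1L\sum_i\E\varphi_i(\bs,t).
\]
With $c_0=Sf_{P+2R}/P$ we have
\begin{equation}\label{eq:Fb}
\E|\Gamma(\bs)|^2\ge c_0L,\qquad S+c_0t^2\le F(t)\le1+t^2.
\end{equation}
Hence $F$ attains its minimum $F^*\in[S,1]$ at some $t^*\le c_0^{-1/2}$.

\subsection{Steady-State Performance and Optimal Partition Size}

\begin{thm}\label{thm:msd}
In both settings (I) and (II), the AMS-MSD of \eqref{eq:alg} is
\[
D_\infty^{\min}=(1+o(1))\,\frac{\mu\sigma_v^2LF^*}{2-\mu LF^*}.
\]
This value is attained by $\kappa=\frac{\mu t^*}{2\alpha}\big(\frac{\mu\sigma_v^2}{2-\mu LF^*}\big)^{1/2}$.
\end{thm}
\begin{proof}See Appendix \ref{app:msd}.\end{proof}

For BS-LMS we write $F_P^*$ for $F^*$. In this case
\[
F(t)=S+(1-S)\Big(1-\zeta_P+\frac{\zeta_PV_P(t)+\gamma_Pt^2}P\Big),
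\]
which does not depend on $L$. Lemma \ref{lem:V} gives the following formula.

\begin{cor}\label{cor:closed}
For all $P,p_1,p_2$, we have $F_P^*=S+(1-S)G_P$, where
\[
G_P=1-\zeta_P+2\sqrt{g_P(\zeta_P+g_P)}-2g_P-\theta\gamma_P/P,\qquad g_P=(1+1/P)\gamma_P,
\]
for some $\theta\in[0,1]$.
\end{cor}

\begin{rmk}\label{rmk:l0}
Since $\gamma_1=f_1S/(1-S)$, we get $F_1^*\sim\sqrt{8f_1S}$ as $S\to0$. The corresponding limit of \cite[Theorem 1]{JG} is $\sqrt{2\pi f_1S}$. The error of that approximation therefore persists as $\mu\to0$.
\end{rmk}

Let $P_{\rm opt}$ be any minimizer of $F_P^*$ over $P\ge1$. One exists because $G_1<1$ and $G_P\ge1-\zeta_P\to1$. It is the same in both settings and does not depend on $\mu$ or $\sigma_v$. In the next theorem the implied constants depend only on $\alpha\sigma_s$.

\begin{thm}\label{thm:popt}
Let
\[
\Lambda=\frac{1-p_2}2+\sqrt{\frac{1-p_1}{2\Phi}}.
\]
As $B\to\infty$, uniformly over all sparsities $S\le1/2$,
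\begin{align}
P_{\rm opt}&=\Lambda^{-1/2}\big(1+O(\Lambda^{1/4})\big),\label{eq:popt}\\
F^*_{P_{\rm opt}}&=S+(1-S)\sqrt{8\Phi(1-p_1)}\,\big(1+\sqrt\Lambda+O(\Lambda)\big).\label{eq:Fopt}
\end{align}
\end{thm}
\begin{proof}See Appendix \ref{app:popt}.\end{proof}

\begin{rmk}
The order of $P_{\rm opt}$ is $\min\{B^{1/2},(B/S)^{1/4}\}$. This agrees with the observation in \cite{JG} that the best groups are much shorter than the clusters. Also, \eqref{eq:Fopt} gives $F^*_{P_{\rm opt}}/S\sim1+\sqrt{8\Phi b^2/a}$. So the ratio $a/b^2$ in \eqref{eq:old} measures how close BS-LMS is to the oracle.
\end{rmk}

\subsection{Speed-Up of BS-LMS over $l_0$-LMS}

The learning time $T(\varepsilon)$ is the least $N$ for which some pair $(\mu,\kappa)$ gives $D_n\le\varepsilon$ for all $n\ge N$. Each filter is thus tuned optimally for the same target MSD.

\begin{thm}\label{thm:time}
For the tapped delay line with fixed $L$, as $\varepsilon\to0$,
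\[
T(\varepsilon)=(1+o(1))\,\frac{\sigma_v^2LF^*}{4\varepsilon}\log\frac1\varepsilon.
\]
In particular, the speed-up of BS-LMS over $l_0$-LMS tends to $F_1^*/F_P^*$.
\end{thm}
\begin{proof}See Appendix \ref{app:time}.\end{proof}

\begin{thm}\label{thm:thr}
Let $B^*=1+2f_1/(4f_1-3f_2)$, which lies in $(3/2,3)$.
\begin{enumerate}
\item Fix $B$ and let $S$ be sufficiently small. If $B>B^*$, then $F_2^*<F_1^*$. If $B<B^*$, then $F_P^*>F_1^*$ for all $P\ge2$.
\item For any $p_1,p_2$, if $f_1<ab/8$, then $F_P^*>F_1^*$ for all $P\ge2$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:thr}.\end{proof}

Condition \eqref{eq:old} fails when $B$ is fixed and $S$ is small, so by the first part it is not necessary for a gain. It is not sufficient either, by the second part, because $f_1\to0$ as $\alpha\to\infty$. This also shows that fixing $\alpha$ is an essential part of the comparison.

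\subsection{Superior Performance of WG-LMS}

\begin{thm}\label{thm:wg}
For WG-LMS with $R=\lceil\log^2B\rceil$, the limit $F^*_{\rm WG}=\lim_{L\to\infty}F^*$ exists. As $B\to\infty$, uniformly over $S\le1/2$,
\[
F^*_{\rm WG}\sim S\Big(1+\sqrt{8\Psi b^3/a}\Big),\qquad F^*_{\rm WG}-S=o\big(F^*_{P_{\rm opt}}-S\big).
\]
Conversely, there is $c>0$, depending only on $\alpha\sigma_s$, such that $F^*\ge cS(1+\sqrt{b^3/a})$ for all $P,R,L,p_1,p_2$.
\end{thm}
\begin{proof}See Appendix \ref{app:wg}.\end{proof}

Combining Remark \ref{rmk:l0} with Theorems \ref{thm:popt}, \ref{thm:time}, and \ref{thm:wg}, and using $a\sim S/B$, gives Table \ref{tab} and the following constants.

\begin{cor}
Let first $\varepsilon\to0$ and then $L\to\infty$ through multiples of $P_{\rm opt}$. As $S\to0$ and $B\to\infty$, at any relative rate, the limiting ratios of learning times satisfy
\[
\frac{T_{l_0}}{T_{\rm BS}}\sim\Bigg(\sqrt{\frac S{8f_1}}+\sqrt{\frac\Phi{f_1B}}\Bigg)^{-1},\qquad
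\frac{T_{l_0}}{T_{\rm WG}}\sim\Bigg(\sqrt{\frac S{8f_1}}+\frac1B\sqrt{\frac\Psi{f_1}}\Bigg)^{-1}.
\]
BS-LMS has $F^*\sim S$ if and only if $SB\to\infty$. WG-LMS has $F^*\sim S$ if and only if $SB^2\to\infty$.
\end{cor}

\section{Conclusion}\label{sec:concl}

Under the M-G model we have determined the optimal partition size of BS-LMS, its speed-up over $l_0$-LMS, and the cluster length at which grouping starts to help very sparse systems. Cluster edges limit the speed-up to order $\sqrt B$, and a sliding gate raises this limit to order $B$. The results are asymptotic and keep $\alpha$ fixed. They do not cover joint tuning of $\alpha$ at a finite step-size, or long tapped delay lines with $\mu$ of order $1/L$.

\section{Appendix}

\subsection{Proof of Lemmas \ref{lem:limit} and \ref{lem:V}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Fix $H>0$ and $\delta\in(0,1)$. Put $m=n-\lfloor H/\mu\rfloor$, $\bz(u)=\bz_{m+\lfloor u/\mu\rfloor}$, and
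\[
\Xi(u)=\bz(u)-\bz(0)+\int_0^u\big(\bz(r)+A(\bz(r))\big)\,{\rm d}r,\qquad0\le u\le H.
\]
This differs from the partial sums of the $\br_j$ by at most $\mu\sup_u|\bz(u)|+C\mu$, which tends to $0$ in probability by the fourth-moment bound. By Skorokhod's representation theorem, we may couple the process with $W$ so that $\nu=\sup_u|\Xi-\sqrt2W|\to0$ in probability.

Obtain $A_\delta$ and $\pi_\delta$ by replacing each $|\bz_{[i]}|$ by $(|\bz_{[i]}|^2+\delta^2)^{1/2}$, and $\sgn(\bz_{[i]})$ by the gradient of this function. The Langevin equation ${\rm d}Z=-(Z+A_\delta(Z)){\rm d}u+\sqrt2\,{\rm d}W$ has a Lipschitz gradient drift and invariant law $\pi_\delta$. Let $Z$ be its stationary solution. The norm and its smoothing are convex, and their difference lies in $[0,\delta]$. Their subgradient inequalities therefore give
\[
\langle\bz-Z,\,A(\bz)-A_\delta(Z)\rangle\ge-\delta\sum_it_i.
\]
The path $Y=\bz-Z-(\Xi-\sqrt2W)$ is absolutely continuous, with $Y'=-(\bz-Z)-(A(\bz)-A_\delta(Z))$. As $A$ and $A_\delta$ are bounded, $(|Y|^2)'\le-|Y|^2+\nu^2+C(\delta+\nu)$. Hence
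\[
|Y(H)|^2\le{\rm e}^{-H}|\bz(0)-Z(0)|^2+\nu^2+C(\delta+\nu).
\]
Here $\bz(H)=\bz_n$, $Z(H)\sim\pi_\delta$, and $\|\bz(0)-Z(0)\|_2$ is uniformly bounded. Let $\mu\to0$, then $H\to\infty$, and then $\delta\to0$, so that $\pi_\delta\to\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:V}]
We have $V_P'(t)=-{\rm Cov}(|\bz|^2,|\bz|)\le0$. Let $I_j=\int_0^\infty r^j{\rm e}^{-r^2/2-tr}{\rm d}r$ and $u_j=I_j/I_{j-1}$. By Cauchy--Schwarz, $u_j$ increases with $j$. Integration by parts gives $u_j(u_{j+1}+t)=j$.

Write $u=u_{P+1}$ and $u'=u_{P+2}$. Since $V_P=u_Pu$, we get $y=u/(u+t)$ and
\[
t^2=u(u+t)\frac{(1-y)^2}y.
\]
Subtracting $u(u'+t)=P+1$ from $u'(u'+t)\le P+2$ gives $(u'-u)(u'+t)\le1$. Thus
\[
0\le P+1-u(u+t)=u(u'-u)\le\frac u{u'+t}\le y,
\]
which proves \eqref{eq:ty}.

As $t$ varies, $y$ takes every value in $(0,1]$. By \eqref{eq:ty}, the objective in \eqref{eq:min} is below $\zeta y+g(1-y)^2/y$ by an amount in $[0,\gamma/P]$. The latter function has minimum $2\sqrt{g(\zeta+g)}-2g$, at $y=\sqrt{g/(\zeta+g)}$. The inclusion in \eqref{eq:min} follows from $\sqrt{g\zeta}\le\sqrt{g(\zeta+g)}\le\sqrt{g\zeta}+g$ and $g\le2\gamma$.
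\end{proof}

\subsection{Proof of Properties \ref{prp:f} and \ref{prp:gamma}}\label{app:props}

Positivity and strict monotonicity of $f_m$ are clear. The gate vanishes unless all $m$ coefficients have modulus at most $1/\alpha$, so $f_m\le q^m$. The function $\phi(x)=(1-\alpha\sigma_s\sqrt x)_+^2$ is convex. Hence
\[
\phi(X+X_1+X_2)-\phi(X+X_1)-\phi(X+X_2)+\phi(X)\ge0
\]
for independent $X\sim\chi_m^2$ and $X_1,X_2\sim\chi_1^2$. Taking means shows that $(f_m)$ is convex.

Next, consider the support patterns of a group that consist of a single run of $m$ nonzero coefficients. Up to a factor in $[\zeta_P,1]$, their probabilities divided by $1-S$ are:
\begin{itemize}
\item $ap_2^{m-1}$ for each of the two runs with $m<P$ that touch an end;
\item $abp_2^{m-1}$ for each of the $P-m-1$ interior runs;
\item $(a/b)p_2^{P-1}$ for $m=P$.
\end{itemize}
Any other nonzero pattern contains a run of zeros with nonzero neighbors on both sides. There are at most $P^2$ such runs, each of probability at most $Sba=(1-S)a^2$. This proves the claims on $\gamma_P$. Finally, \eqref{eq:c} gives
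\[
c_{P+2}-2c_{P+1}+c_P=\frac{p_2^{P+1}}b\,(f_{P+2}-2f_{P+1}+f_P)\ge0.
\]

\subsection{Proof of Theorem \ref{thm:msd}}\label{app:msd}

Put $\bh_n=\bw_n-\bs$ and $\rho=2\alpha\kappa/\mu$. Then
\begin{equation}\label{eq:h}
\bh_{n+1}=(\bI-\mu\bx_n\bx_n\T)\bh_n+\mu v_n\bx_n-\mu\rho\,\Gamma(\bw_n).
\end{equation}
Constants may depend on the fixed parameters, which include $L$ only in setting (I).

\paragraph{Step 1: Freezing the gate.}
Let $\Gamma^0(\bh)_{[i]}$ be $\psi_i(\bs)\sgn(\bh_{[i]})$ if $\bs_{[i]}={\bf 0}$, and $\Gamma(\bs)_{[i]}$ otherwise. This map is monotone and invariant under positive scaling of $\bh$. For $A=t\Gamma^0$, the groups are independent under the law $\pi$ of Lemma \ref{lem:limit}, with second moments $\varphi_i(\bs,t)$. Moreover,
\begin{equation}\label{eq:freeze}
|\Gamma(\bs+\bh)_{[i]}-\Gamma^0(\bh)_{[i]}|\le\alpha|\bh_{J_i}|+2\min\{1,|\bh_{[i]}|/|\bs_{[i]}|\},
\end{equation}
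where the last term is omitted if $\bs_{[i]}={\bf 0}$. Each tap lies in at most $2R+1$ windows, and $\Pb\{0<|\bs_{[i]}|\le\delta\}\le C\delta$. So for $0<\delta\le1$,
\begin{equation}\label{eq:freeze2}
\E|\Gamma(\bw_n)-\Gamma^0(\bh_n)|^2\le C(\delta L+\delta^{-2}D_n).
\end{equation}

\paragraph{Step 2: Excluding strong attraction.}
We claim that if $D_\infty/L$ is below a suitable constant, then
\begin{equation}\label{eq:rho}
\rho\le C\sqrt{D_\infty/L}.
\end{equation}
Indeed, $\langle\Gamma^0(\bh),\Gamma(\bs)\rangle=|\Gamma(\bs)|^2$. Hence \eqref{eq:Fb} and \eqref{eq:freeze2} give $\E\langle\Gamma(\bw_n),\Gamma(\bs)\rangle\ge c_0L/2$ for large $n$. Also $|\E\langle\bx_n\bx_n\T\bh_n,\Gamma(\bs)\rangle|\le C\sqrt{LD_n}$, by Cauchy--Schwarz in (I) and by independence in (II). Now pair \eqref{eq:h} with $\Gamma(\bs)$, take means, and average over $n$. The bounded terms $\E\langle\bh_n,\Gamma(\bs)\rangle$ telescope, which leaves \eqref{eq:rho}.

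\paragraph{Step 3: Matrix products in setting (I).}
Let $\bU_{n,m}$ be the ordered product of the matrices $\bI-\mu\bx_j\bx_j\T$ over $m\le j<n$. For each $\eta\in(0,1)$ there are $K$ and $C$ such that, for small $\mu$,
\begin{gather}
\|\bU_{n,m}\|_8\le C{\rm e}^{-(1-\eta)\mu(n-m)},\label{eq:up}\\
\Pb\big\{\sigma_{\min}(\bU_{n,0})\ge{\rm e}^{-(1+\eta)\mu n}\big\}\ge\tfrac12\quad\text{if $K$ divides $n$ and $n\le\mu^{-2}$}.\label{eq:low}
\end{gather}
To prove this, put $\delta=\eta/17$. A sum of $K$ consecutive matrices $\bx_j\bx_j\T-\bI$ splits into $L$ sums of i.i.d.\ centered terms, so its $L^{16}$ norm is $O(\sqrt K)$. The product over the $l$th block of length $K$ is thus $(1-K\mu)\bI+\bQ_l$, with
\[
\|\bQ_l\|_{16}\le C\sqrt K\mu+C_K\mu^2\le\delta K\mu
\]
for a large fixed $K\ge L$ and small $\mu$. A final incomplete block has $L^{16}$ norm at most $2$. The even blocks are mutually independent, and so are the odd blocks. Cauchy--Schwarz between the two families gives \eqref{eq:up}.

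For \eqref{eq:low}, Markov's inequality shows that $\max_l|\bQ_l|\le1/4$ and $\sum_l|\bQ_l|\le4\delta\mu n$ with probability at least $3/4-o(1)$. On this event the smallest singular value of block $l$ is at least $1-K\mu-|\bQ_l|\ge\exp(-(1+\delta)K\mu-4|\bQ_l|)$. Multiplying gives \eqref{eq:low}.

Now solve \eqref{eq:h} by variation of constants. Given the input, the noise term is Gaussian with covariance trace $\mu^2\sigma_v^2\sum_j|\bU_{n,j+1}\bx_j|^2$. By \eqref{eq:up} and H\"older's inequality, this trace has $L^2$ norm $O(\mu)$. Since $|\Gamma|\le\sqrt L$, we obtain, for each fixed $\bs$ and with $C$ independent of $\bs$ and $n$,
\begin{equation}\label{eq:voc}
\|\bh_n+\bU_{n,0}\bs\|_4\le C(\sqrt\mu+\rho).
\end{equation}

\paragraph{Step 4: The limit in setting (I).}
Let $\tau=\sigma_v\sqrt{\mu/2}$ and suppose $\rho/\tau\to t<\infty$. We claim that for every $\eta>0$,
\begin{equation}\label{eq:limI}
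D_n/\tau^2\to LF(t)\quad\text{uniformly in }n\ge(1+\eta)\mu^{-1}\log(1/\tau).
\end{equation}
Condition on $\bs$. Put $\bz_n=\bh_n/\tau$ and $n_0=L+\lceil(1+\eta/2)\mu^{-1}\log(1/\tau)\rceil$. By \eqref{eq:voc} and \eqref{eq:up}, the latter with a smaller $\eta$, we have $\|\bz_n\|_4\le C(1+|\bs|)$ for $n\ge n_0-L$. With $A=t\Gamma^0$,
\[
\br_n=\sqrt{2\mu}\,\frac{v_n\bx_n}{\sigma_v}-\mu(\bx_n\bx_n\T-\bI)\bz_n-\mu\Big(\frac\rho\tau\Gamma(\bw_n)-t\Gamma^0(\bh_n)\Big).
\]
The vectors $v_n\bx_n/\sigma_v$ are stationary ergodic martingale differences with covariance $\bI$. Such sequences obey Donsker's invariance principle \cite{Billingsley}, so the first term yields $\sqrt2W$. The third term has $L^1$ norm $o(\mu)$ by \eqref{eq:freeze}.

In the second term, replace $\bz_n$ by $\bz_{n-L}$. This costs $O(\mu^{3/2})$ in $L^1$, because $\|\bz_n-\bz_{n-L}\|_2=O(\sqrt\mu)$. The new terms are martingale differences along each residue class modulo $L$. By Doob's inequality, their maximal partial sum over $O(1/\mu)$ steps is $O(\sqrt\mu)$ in $L^2$.

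Lemma \ref{lem:limit} therefore applies to any sequence $n(\mu)$ in the range of \eqref{eq:limI}. The fourth-moment bound gives convergence of second moments, and dominated convergence in $\bs$ gives \eqref{eq:limI}.

\paragraph{Step 5: The limit in setting (II).}
Suppose $\rho=O(\sqrt\mu)$. Gaussian fourth moments in \eqref{eq:h} give
\[
D_{n+1}\le(1-\epsilon_0\mu)D_n+2\mu\rho\sqrt{LD_n}+\mu^2L(\rho^2+\sigma_v^2),
\]
so $D_\infty=O(\mu L)$. Take any $\tau>0$ that solves
\[
2\tau^2=\mu\big(\sigma_v^2+L\tau^2F(\rho/\tau)\big).
\]
By \eqref{eq:Fb}, $\tau^2F(\rho/\tau)\le\tau^2+\rho^2$. So a solution exists by continuity, and every solution has $\tau^2\asymp\mu$. Put
\[
t=\rho/\tau=O(1),\qquad D^*=L\tau^2F(t)=\frac{\mu\sigma_v^2LF(t)}{2-\mu LF(t)},\qquad\sigma_*^2=\sigma_v^2+D^*.
\]
We show that
\begin{equation}\label{eq:limII}
D_\infty/D^*\to1.
\end{equation}

Let $\sigma_n^2=\sigma_v^2+|\bh_n|^2$ and $\xi_n=e_n/\sigma_n$. Gaussian regression of $\bx_n$ on $\xi_n$ gives
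\[
\bx_n=-\xi_n\bh_n/\sigma_n+(\bI-\bh_n\bh_n\T/\sigma_n^2)^{1/2}\by_n,
\]
where $(\xi_n,\by_n)$ is standard Gaussian and independent of $\bs$ and the past. Consequently
\[
e_n\bx_n=-\bh_n+\sigma_n\xi_n\by_n+{\bf u}_n,\qquad
{\bf u}_n=(1-\xi_n^2)\bh_n-(\sigma_n-\sigma_v)\xi_n\sgn(\bh_n)\sgn(\bh_n)\T\by_n.
\]
The remainder ${\bf u}_n$ is conditionally centered, and $\E|{\bf u}_n|^2\le3D_n$. Define a comparison process by $\bk_0={\bf 0}$ and
\[
\bk_{n+1}=(1-\mu)\bk_n-\mu\rho\,\Gamma^0(\bk_n)+\mu\sigma_*\xi_n\by_n.
\]
Note that $\mu\sigma_*/\tau=\sqrt{2\mu}$. By variation of constants, each group of $\bk_n/\tau$ is uniformly bounded in $L^8$.

Given $\bs$, any two groups of $\bk_n/\tau$ evolve without reference to the others. Their parameters $(t_i,\beta_i)$ lie in a compact set, and Lemma \ref{lem:limit} applies along every subsequence on which these converge. Thus, uniformly in $\bs$, in $i\ne j$, and in $n\ge\mu^{-2}$, the variable $|\bk_{n,[i]}|^2/\tau^2$ has conditional mean $\varphi_i(\bs,t)+o(1)$ and conditional covariance $o(1)$ with $|\bk_{n,[j]}|^2/\tau^2$. Also ${\rm Var}\sum_i\varphi_i(\bs,t)=O(L)$, since the $\varphi_i$ are bounded local functions of a geometrically mixing sequence. Hence $\||\bk_n|^2-D^*\|_2=o(L\tau^2)$, and so
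\begin{equation}\label{eq:conc}
\big\||\bk_n|-\sqrt{D^*}\big\|_2=o(\tau\sqrt L)\quad\text{uniformly in }n\ge\mu^{-2}.
\end{equation}

The difference $\Delta_n=\bh_n-\bk_n$ satisfies
\[
\Delta_{n+1}=(1-\mu)\Delta_n-\mu\rho\big(\Gamma(\bw_n)-\Gamma^0(\bk_n)\big)+\mu\big((\sigma_n-\sigma_*)\xi_n\by_n+{\bf u}_n\big).
\]
Monotonicity of $\Gamma^0$, and \eqref{eq:freeze2} with $\delta=\mu^{1/3}$, give for large $n$
\[
\E\langle\Delta_n,\Gamma(\bw_n)-\Gamma^0(\bk_n)\rangle\ge-\|\Delta_n\|_2\,o(\sqrt L).
\]
Further, $|\sigma_n-\sigma_*|\le|\Delta_n|+\big||\bk_n|-\sqrt{D^*}\big|$. So the last bracket in the recursion, which is conditionally centered, has $L^2$ norm at most $\sqrt L\,(\|\Delta_n\|_2+o(\tau\sqrt L))$. The finite number $d=\limsup_n\|\Delta_n\|_2/(\tau\sqrt L)$ therefore obeys
\[
d^2\le(1-\mu)^2d^2+o(\mu)d+O(\mu^2)+\mu^2L(d+o(1))^2.
\]
Since $2-\mu-\mu L\ge\epsilon_0$, this forces $d\to0$. Together with \eqref{eq:conc} and $D^*\ge SL\tau^2$, it proves \eqref{eq:limII}.

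\paragraph{Step 6: Optimizing $\kappa$.}
The value of $\kappa$ in the theorem corresponds to $t=t^*$, so \eqref{eq:limI} and \eqref{eq:limII} give the upper bound. Any $\kappa$ that does at least as well has $D_\infty=O(\mu L)$, and hence $\rho=O(\sqrt\mu)$ by \eqref{eq:rho}. Applying the same limits along subsequences, with $F(t)\ge F^*$, gives the lower bound.\qed

\subsection{Proof of Theorem \ref{thm:popt}}\label{app:popt}

Here $a\le b\to0$. Put $\omega=\sqrt{2\Phi a}$, so that $\Lambda=b/2+a/\omega$. Then $b,\omega=O(\Lambda)$, $a\le\omega\Lambda$, and $1/b=O(\Lambda^{-2})$. From \eqref{eq:c}, $f_m\le q^m$, and $p_2^{m-1}\ge1-mb$, we get
\begin{equation}\label{eq:cb}
\Phi(2+bP)(1-Cb-Cq^P)\le c_P\le\Phi(2+bP)+q^P/b.
\end{equation}

\emph{Upper bound.} For $P=\lceil\Lambda^{-1/2}\rceil$, both $q^P/b$ and $aP^2$ are $O(\Lambda)$. Property \ref{prp:gamma} then gives $\gamma_P\le\omega^2(1+bP/2)(1+O(\Lambda))$. By \eqref{eq:min} and the inequality of arithmetic and geometric means,
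\begin{equation}\label{eq:Gup}
\frac{G_{P_{\rm opt}}}\omega\le\frac{aP+2\sqrt{(1+1/P)\gamma_P}}\omega\le2+\frac1P+\Lambda P+O(\Lambda)=2+2\sqrt\Lambda+O(\Lambda).
\end{equation}

\emph{Localization.} Now let $P=P_{\rm opt}$. From $1-\zeta_P\le G_P\le3\omega$ we get $aP=O(\omega)$. Thus $\zeta_P=1-O(\Lambda)$ and $1-\zeta_P=aP+O(a)$.

The minimum in \eqref{eq:min} increases with $\gamma$. So $\gamma_P>4\omega^2$ would give $G_P\ge(4-o(1))\omega$, contrary to \eqref{eq:Gup}. Hence $\gamma_P\le4\omega^2$, and $c_P=O(1)$ by Property \ref{prp:gamma}. The last term of \eqref{eq:c} then forces $P\to\infty$, and the term $m=1$ forces $bP=O(1)$.

\emph{Lower bound.} Put $x=1/P+bP/2$ and $X=x+aP/\omega=1/P+\Lambda P$. By \eqref{eq:min}, \eqref{eq:cb}, and Property \ref{prp:gamma},
\[
G_P/\omega\ge aP/\omega+2\sqrt{1+x}-O(\Lambda+q^P).
\]
Comparison with \eqref{eq:Gup} shows that $x\to0$. As $q^P=O(x^2)$, it follows that
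\[
G_P/\omega\ge2+X-O(x^2+\Lambda).
\]
Since $x^2=o(X)$, \eqref{eq:Gup} gives $X=O(\sqrt\Lambda)$, and therefore $x^2=O(\Lambda)$. The bound $X\ge2\sqrt\Lambda$ now proves \eqref{eq:Fopt}. We also obtain
\[
(1-P\sqrt\Lambda)^2/P=X-2\sqrt\Lambda=O(\Lambda).
\]
With $P\le X/\Lambda=O(\Lambda^{-1/2})$, this proves \eqref{eq:popt}.\qed

\subsection{Proof of Theorem \ref{thm:time}}\label{app:time}

Put $\mu_\varepsilon=2\varepsilon/(\sigma_v^2LF^*)$ and $N_\varepsilon=\log(1/\varepsilon)/(2\mu_\varepsilon)$. We must show that $T(\varepsilon)\sim N_\varepsilon$. Fix $\eta\in(0,1/2)$.

Choose $\mu=(1-\eta)\mu_\varepsilon$ and $\rho=t^*\tau$. Then \eqref{eq:limI} gives $T(\varepsilon)\le\big(\frac{1+\eta}{1-\eta}+o(1)\big)N_\varepsilon$.

Conversely, for each $\varepsilon$ take any $(\mu,\kappa)$ with $D_\infty\le\varepsilon$. The noise term in \eqref{eq:h} gives $D_{n+1}\ge\mu^2\sigma_v^2L$, so $\mu\to0$. Theorem \ref{thm:msd} then gives $\mu\le(1+o(1))\mu_\varepsilon$, and \eqref{eq:rho} gives $\rho=O(\sqrt\varepsilon)$. Let $n$ be a multiple of $K$ with $n\sim(1-2\eta)N_\varepsilon$. Then $n\le\mu^{-2}$ for small $\varepsilon$. Since $\bs$ is independent of the input, \eqref{eq:low} and \eqref{eq:voc} yield
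\[
\sqrt{D_n}\ge\frac{\|\bs\|_2}{\sqrt2}\,{\rm e}^{-(1+\eta)\mu n}-O(\sqrt\varepsilon)\ge c\,\varepsilon^{(1-\eta)/2}-O(\sqrt\varepsilon)>\sqrt\varepsilon.
\]
Thus $T(\varepsilon)>n$. Letting $\eta\to0$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:thr}}\label{app:thr}

The range of $B^*$ follows from $0<f_2<f_1$. Put $\Theta_P=(1+1/P)c_P$, which does not depend on $a$. For fixed $P$, \eqref{eq:min} and Property \ref{prp:gamma} give $G_P/\sqrt a\to2\sqrt{\Theta_P}$ as $a\to0$. Since $c_1=f_1B$ and $c_2=2f_1+f_2(B-1)$,
\[
\Theta_2<\Theta_1\iff c_2<\tfrac43c_1\iff B>B^*.
\]
This settles the case $B>B^*$.

If $B<B^*$, then $c_2=(4/3+\delta)c_1$ for some $\delta>0$. By convexity, $c_P\ge((P+2)/3+\delta)c_1$ for all $P\ge2$. Because $(P+1)(P+2)\ge6P$ for positive integers $P$, we get $\Theta_P\ge\Theta_1+\delta c_1$.

Suppose that $G_P\le G_1$ for some $P=P(a)\ge2$ along a sequence $a\to0$. Then $1-\zeta_P\le G_1\to0$. Use \eqref{eq:min} with $\gamma_P$ replaced by the smaller number $a\zeta_P(\Theta_1+\delta c_1)/(1+1/P)$. This gives $\liminf G_P/\sqrt a\ge2\sqrt{\Theta_1+\delta c_1}$, a contradiction.

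For the second part, $G_1\le\sqrt{8af_1/b}<a\le1-\zeta_P\le G_P$ for all $P\ge2$.\qed

\subsection{Proof of Theorem \ref{thm:wg}}\label{app:wg}

At most $2R$ windows are truncated, and $t^*$ is bounded uniformly in $L$. So $F^*$ converges to $\min_t\E\varphi_k(\bs,t)$, where $k$ is a tap with a full window.

Let $M$ count the nonzero coefficients in $J_k$. Given $s_k=0$, the whole window is zero with probability at least $1-2Ra$. Hence, uniformly in $t$,
\[
\frac{\E\varphi_k(\bs,t)-S}{1-S}=V_1(t)+\gamma t^2+O(Ra),\qquad\gamma=\frac ab\,\E[f_M\mid s_k\ne0].
\]
Given $s_k\ne0$, the cluster containing $k$ has length $m\le R$ with probability $mb^2p_2^{m-1}$. In that case $M\ge m$, with equality with probability at least $1-2Ra$. If the cluster is longer than $R$, then $M>R$. Therefore
\[
(1-2Ra)\,b^2\sum_{m\le R}mp_2^{m-1}f_m\le\E[f_M\mid s_k\ne0]\le b^2\Psi+q^R.
\]
As $Ra\le Rb\to0$ and $q^R=o(b^2)$, we have $\gamma\sim\Psi ab$. By \eqref{eq:min},
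\[
\frac{F^*_{\rm WG}-S}{1-S}=(1+o(1))\sqrt{8\Psi ab}+O(Ra).
\]
The first claim follows from $1-S=Sb/a$ and $Rb\to0$. The right side is $o(\sqrt a)$, because $R\sqrt b\to0$. So the second claim follows from \eqref{eq:Fopt}.

For the converse, fix any $P,R,t$ and a group $i$, and let $p=\Pb\{\bs_{J_i}={\bf 0}\}$.

If $p\le1/2$, then with probability at least $(1-q)/2$ the window contains a coefficient of modulus above $1/\alpha$. On that event $\varphi_i=P$. So $\E\varphi_i/P\ge(1-q)/2$.

If $p>1/2$, each tap of the group is the only nonzero coefficient of $J_i$ with probability at least $abp$. Indeed, the ratio of this probability to $p$ is $ab/p_1^2$ for an interior tap of $J_i$, $a/p_1$ for an end tap, and $a/b$ if $J_i$ is a single tap. With $y=V_P(t)/P$, \eqref{eq:ty} gives
\[
\frac{\E\varphi_i}P\ge\frac12\Big(y+f_1ab\,\frac{(1-y)^2}y\Big)\ge\frac14\sqrt{f_1ab},
\]
where the last step treats $y\ge1/2$ and $y<1/2$ separately.

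Averaging over the groups, $F^*\ge c\sqrt{ab}\ge cS\sqrt{b^3/a}$, since $S\le a/b$. Together with $F^*\ge S$, this proves the lower bound.\qed

\end{document}
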